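# No Realizability Assumption Can Replace Bellman Completeness in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A line of work in offline RL removes Bellman completeness by assuming that a few well-chosen functions, such as a soft Q-function and a Lagrange multiplier, are realizable. The resulting guarantees are weaker than those under completeness, and one may hope that a better choice of functions closes the gap. We prove that no choice does. Our lower bounds allow arbitrary target functions, provided that their number, range and precision do not grow with the number of states.

For every such choice, three statements hold. Learning under single-policy coverage requires $\tilde\Omega(\epsilon^{-3})$ samples. Learning under function-class-adaptive coverage is impossible with any number of samples. Learning a zero-sum Markov game requires $2^{\Omega(H)}$ transitions, even when all policies are covered. Under completeness, all three problems are solvable at the rate $\epsilon^{-2}$. We also show that the exponent three is attained. The proofs use instances that contain many smaller copies of themselves, so that whatever a target says about the instance can be imitated by a decoy.

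## 1 Introduction

In offline Reinforcement Learning (RL), a policy is learned from a fixed dataset. Guarantees for large state spaces need a condition on the coverage of the data and a condition on the function classes.

The strongest value-based guarantees use Bellman completeness, which requires the class to be closed under the Bellman operators of the candidate policies. Completeness yields (a) the rate $\epsilon^{-2}$ under coverage of a single policy, (b) coverage coefficients that adapt to the class and need no density ratio (Xie et al., 2021), and (c) guarantees for Markov games (Zhang et al., 2023). Its drawback is that it is not monotone: adding a function to the class can destroy it.

Realizability is monotone, but realizability of value functions alone is insufficient (Foster et al., 2022). This has led to a search for the right functions to realize. Zhan et al. (2022) use a regularized value function and density ratio, and obtain the rate $\epsilon^{-6}$. Chen and Jiang (2022) use $q^\star$ and the optimal density ratio, together with a gap. Uehara et al. (2023) use the soft Q-function and a Lagrange multiplier. They obtain the rate $\epsilon^{-8}$ and recover part of (b).

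Can some choice of realizable functions recover (a), (b) or (c) in full? Existing lower bounds do not settle this, because each fixes the functions in advance. They hide one feature of the state from those functions, and one additional target would reveal that feature.

We give a negative answer for all choices at once. Table 1 and the following list state the results.

**Table 1.** What each type of assumption provides. Logarithmic factors are omitted.

| Assumption | Single-policy coverage | Class-adaptive coverage | Zero-sum games |
|---|---|---|---|
| Completeness (Xie et al., 2021; Zhang et al., 2023) | $\epsilon^{-2}$ | $\epsilon^{-2}$ | $\mathrm{poly}(H)\,\epsilon^{-2}$ |
| Regularized value and ratio (Zhan et al., 2022) | $\epsilon^{-6}$ | – | – |
| Soft Q-function and multiplier (Uehara et al., 2023) | $\epsilon^{-8}$ | initial distribution only | – |
| **Any realizability assumption** | $\Omega(\epsilon^{-3})$ | impossible | $2^{\Omega(H)}$ |

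1. We prove a masking lemma that removes the information carried by an arbitrary target (Section 3).
2. No target makes class-adaptive coverage sufficient, even with horizon two (Theorem 1). Hence the remaining density-ratio condition of Uehara et al. (2023) cannot be dropped by finding a better multiplier.
3. No target gives an exponent below three under single-policy coverage, even with trajectory data (Theorem 2). A pair of functions attains three when the soft optimal policy is covered (Proposition 1).
4. No target gives polynomial sample complexity in zero-sum games with transition data, even under all-policy coverage (Theorem 3).

### 1.1 Related Works

**Lower bounds for specific targets.** Foster et al. (2022) prove the conjecture of Chen and Jiang (2019) that value realizability and concentrability are insufficient. Jia et al. (2024) explain such hardness through the concentrability of an aggregated model, which can be exponentially larger than that of the true model. We borrow the random hiding of state identities from these works, and our game exploits the same effect of aggregation.

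The closest result to Theorem 2 is due to Liu et al. (2026). They prove an $\Omega(1/(\epsilon\Delta^2))$ bound, where $\Delta$ is the action gap, under $q^\star$-realizability and completeness for the optimality operator. Their construction hides a partition of the states, which one more bit per state would disclose. They also improve the rate of Uehara et al. (2023) for the regularized problem. Our results concern the unregularized regret.

**Model-based and model-free learning.** Realizability of the transition model gives the rate $\epsilon^{-2}$ under partial coverage (Uehara and Sun, 2022). In online RL, Sun et al. (2019) separate model-based methods from algorithms that see states only through a value class. We place no restriction on the algorithm or on the meaning of the functions.

**Techniques.** The masking lemma combines a standard entropy argument with a compactness argument reminiscent of local-global graph limits (Hatami et al., 2014). Proposition 1 uses the robust tests of Birgé (1984) and Le Cam (1986), arranged in a tournament as in Xie and Jiang (2021). It also uses convexity of the soft Bellman operator, as do Uehara et al. (2023).

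## 2 Preliminaries

We consider finite episodic MDPs with horizon $H\ge2$, state space $\mathcal S$, action space $\mathcal A$ and rewards in $[0,1]$. The step $h$ is part of the state. We write $J(\pi)$ for the expected return and $d_h^\pi$ for the occupancy at step $h$. The regret of $\pi$ is $J(\pi^\star)-J(\pi)$. Policies may be randomized and may depend on past states and actions.

An *instance* $I$ is an MDP, or a Markov game, together with a data distribution. The data are $n$ i.i.d. items, which are either transitions or whole trajectories.

**Definition 1 (Realizability assumption).** A realizability assumption assigns to each instance $I$ a *target* $g_I:\mathcal S\to[K]$. The integer $K$ may depend on every parameter of the problem, including $H$, $\epsilon$ and $n$, but not on $|\mathcal S|$.

A *presentation* of $I$ consists of a finite set $\mathcal X$ of names, an injection $\varphi:\mathcal S\to\mathcal X$, and a class $\mathcal G$ of functions $\mathcal X\to[K]$ such that $f\circ\varphi=g_I$ for some $f\in\mathcal G$.

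The learner knows $\mathcal X$ and $\mathcal G$, and sees each state $s$ as $\varphi(s)$. It is not told $\varphi$ or its image. This is the usual setting of general function approximation, in which prior knowledge about observations comes from the class. Our lower bounds hold even if the learner also knows $I$ and $g_I$.

**Example 1.** Take any $k$ functions $\mathcal S\times\mathcal A\to[-B,B]$ determined by the MDP and the data distribution, and round them to accuracy $\eta$. Their tuple is a target with $K\le(2B/\eta+1)^{k|\mathcal A|}$. The functions may include $q^\star$, $\pi^\star$, soft Q-functions at many temperatures, Lagrange multipliers, density ratios and features of any kind. Both $k$ and $1/\eta$ may be, say, doubly exponential in $n$.

**Remark 1 (Monotone assumptions).** Consider a condition on function classes that does not depend on the names of states and is preserved when the classes are enlarged. Suppose that on each instance it is satisfied by some $k$ functions bounded by $B$, and by all their $\eta$-perturbations, with $k,B,\eta$ independent of $|\mathcal S|$. Example 1 turns these functions into a target. Any presentation then supplies classes of size at most $k|\mathcal G|$ that satisfy the condition. Our lower bounds therefore apply to every such condition.

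**Remark 2 (What is excluded).** Completeness is outside Definition 1, because the functions it requires depend on the class. Realizability of the model, or of the values of all policies, is also outside it, because the information per state grows with $|\mathcal S|$. Some limit on precision is unavoidable, since the digits of one real number can encode a whole model.

**Notation.** We write $\oplus$ for addition modulo two and $\mathrm{Ber}(p)$ for a fresh Bernoulli variable. Total variation distance is denoted by $\mathrm{TV}$. The symbol $\lesssim$ hides universal constants.

## 3 Masking an Arbitrary Target

We know nothing about the target, so we cannot write down a convincing false target directly. Instead, we let the assumption produce one. A large instance will contain many copies of a smaller instance, and the decoy will be the target of the smaller instance, evaluated on one copy. By compactness, the two targets can be chosen to have almost the same statistics. Since the true target has bounded entropy, it says almost nothing about most copies.

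Let $I_1,I_2,\dots$ be instances with state spaces $\mathcal S_D$ and with a common horizon, action space and data format. A *record* $\omega$ is a data item with its rewards removed. A map on states acts on a record state by state. We require the following.

- Each record has a *core* $\kappa(\omega)$, which includes its steps and actions. The core lies in a fixed finite set, and its law does not depend on $D$.
- Rewards are generated from the core and independent randomness.
- Each state in a record of $I_D$ takes any given value with probability at most $2^{-D}$.

Let $\Theta$ be a finite set of hypotheses and $\mathcal O$ a finite set of observations. An *observed record* is a record whose states lie in $\mathcal O$. For each $\theta\in\Theta$, let $P_\theta$ be a law on observed records, and let $\kappa_\theta$ map observed records to cores.

**Definition 2 (Self-similar family).** The family is self-similar if the following holds for all $D$ and $R$, all sufficiently large $D'$, and all $\theta$. There are maps
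$$o_i:\mathcal S_{D'}\to\mathcal O,\qquad \psi_{i,\theta'}:\mathcal S_{D'}\to\mathcal S_D\qquad(i\in[R],\ \theta'\ne\theta)$$
such that, for a record $\omega$ of $I_{D'}$:

- **(a)** $o_i(\omega)$ has law $P_\theta$, and $\kappa_\theta(o_i(\omega))=\kappa(\omega)$.
- **(b)** Given $o_i(\omega)$, the records $\psi_{i,\theta'}(\omega)$, $\theta'\ne\theta$, are independent. Each is distributed as a record of $I_D$ conditioned on having core $\kappa_{\theta'}(o_i(\omega))$.
- **(c)** Given $\kappa(\omega)$, the tuples $Y_i=(o_i(\omega),(\psi_{i,\theta'}(\omega))_{\theta'\ne\theta})$, $i\in[R]$, are independent.

Write $g_D$ for the target of $I_D$. Given $D$ and $D'$, the following *simulation* turns observed records into records with names in
$$\mathcal X=\mathcal O\times[K]^\Theta\times[\,|\mathcal S_{D'}|\,].$$

1. For each observed record and every $\theta'\in\Theta$, independently draw a record of $I_D$ conditioned on the core that $\kappa_{\theta'}$ reads from the observed record. Append the $g_D$-values of its states to the corresponding observations.
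2. Append distinct, uniformly random serial numbers to all the states.

The simulation does not use the true hypothesis.

**Lemma 1 (Masking).** Fix a self-similar family, any realizability assumption, $n\ge1$ and $\zeta>0$. There are $D$ and $D'$ with the following property. Let $f_\theta:\mathcal X\to[K]$ be the projection on the coordinate indexed by $\theta$. For each $\theta$ there is a random injection $\varphi_\theta:\mathcal S_{D'}\to\mathcal X$ such that:

1. $f_\theta\circ\varphi_\theta=g_{D'}$, and the first component of $\varphi_\theta$ is one of the maps $o_i$.
2. The law of $n+1$ independent data items of $I_{D'}$, named by $\varphi_\theta$, is within $\zeta$ in total variation of the simulation applied to $n+1$ independent draws from $P_\theta$, with rewards generated from $\kappa_\theta$.

Thus $\mathcal G=\{f_\theta\}$ is a realizable class, and it gives the learner essentially nothing beyond the observations. The extra data item will serve as a test sample for the learned policy.

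## 4 Lower Bound Under Refined Coverage

Let $P_b$ be the data distribution on state-action pairs, $\mathcal Q$ a class of Q-functions, and $\mathcal T$ the Bellman operator. For a distribution $\nu$, Uehara et al. (2023) and Xie et al. (2021) use coefficients of the respective forms
$$\max_{q\in\mathcal Q}\frac{\mathbb E_\nu[(q-q^\star)^2]}{\mathbb E_{P_b}[(q-q^\star)^2]},\qquad \max_{q\in\mathcal Q}\frac{\mathbb E_\nu[(q-\mathcal Tq)^2]}{\mathbb E_{P_b}[(q-\mathcal Tq)^2]},\tag{1}$$
with $0/0=0$. These can be small even when $\nu$ has no density with respect to $P_b$.

**Theorem 1 (No extrapolation).** Fix any realizability assumption and any $n$. There is an instance with $H=|\mathcal A|=2$ and transition data such that every algorithm has expected regret greater than $1/9$ on some presentation with $|\mathcal G|\le2$. This holds although the learner also receives a class $\mathcal Q\ni q^\star$ of size two for which both coefficients in (1) are at most $8$ for every $\nu$.

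**Construction.** The first state of $I_D$ is $(e_0,(e_j,z_j)_{j\le D})$. Its coordinates are independent, the $e_j$ are uniform bits, and $z_j\sim\mathrm{Ber}(1/4)$. Action $a\in\{0,1\}$ leads to $(y_0,\dots,y_D)$, where
$$y_0=a\oplus e_0\oplus\mathrm{Ber}(1/4),\qquad y_j=a\oplus e_j\oplus z_j\quad(j\ge1).$$
The only reward is $y_0$, received at the second step. The data are first-step transitions with uniform actions.

Coordinate $j$ looks exactly like coordinate $0$ unless $z_j$ is visible, and a target can reveal only boundedly many of the $z_j$. Completeness reveals the relevant one, because it requires the backup of the wrong candidate to be in the class.

## 5 The Best Possible Rate Under Single-Policy Coverage

For $\alpha>0$, define
$$v_q(s)=\alpha\log\Big(|\mathcal A|^{-1}\sum_a e^{q(s,a)/\alpha}\Big),\qquad \pi_q=\mathrm{softmax}(q/\alpha),$$
with $v_q=0$ after step $H$. The soft Q-function $q^\star_\alpha$ solves $q(s,a)=\mathbb E[r+v_q(s')\mid s,a]$, and $\pi^\star_\alpha=\pi_{q^\star_\alpha}$. In this section, the data are trajectories of a behavior policy $\pi_b$.

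### 5.1 Lower Bound for Every Target

**Theorem 2 (No exponent below three).** Let $m\ge4$ and $B\ge1$ be integers, and set $\epsilon=1/(5m)$, $H=\lceil2\log_2m\rceil$ and $N=(2m)^B$. Fix any realizability assumption and any
$$n\le\frac{Bm^3}{400H}.$$
There is an instance with two actions and uniform $\pi_b$ such that:

1. The optimal policy is unique, and $d_h^\pi\le2d_h^{\pi_b}$ for all $h$, for $\pi=\pi^\star$ and for every $\pi=\pi^\star_\alpha$.
2. Every algorithm has expected regret greater than $\epsilon$ on some presentation with $|\mathcal G|\le N$.

Hence $\Omega\big(\log N/(\epsilon^3\log^2(1/\epsilon))\big)$ trajectories are necessary.

The horizon is logarithmic in $1/\epsilon$, so a polynomial dependence on $H$ cannot absorb the gap between $\epsilon^{-3}$ and $\epsilon^{-2}$.

**Construction.** A state of $I_D$ is $(h,c,e_0,(e_j,z_j)_{j\le D})$. The context $c$ is uniform on $[B]\times[m]$ and is fixed during the episode. The *keys* $e_0,\dots,e_D$ are fresh uniform bits at each step. The *flags* $z_j$ start at $1$ and evolve by
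$$z_j'=z_j\,\mathbf 1\{a=e_j\}.$$
For $h<H$, the reward is $\mathrm{Ber}(1/2)$ if $a=e_0$ and $\mathrm{Ber}(1/2-1/m)$ otherwise. At step $H$, the reward is $\mathbf 1\{a=e_0\}$.

The optimal policy plays $e_0$. The flags never affect a reward, but a policy that follows a wrong key at every step leaves a flag raised, which the data rarely show. On such states, the remaining hypotheses will disagree about the last key.

In each context, the learner will face a default key that is wrong with probability $1/m$. Following it throughout risks a constant loss with probability $1/m$. Departing from it once costs about $1/m$. Finding out whether it is wrong takes about $m^2$ transitions in that context.

### 5.2 A Matching Upper Bound

Let $w^\star_\alpha=d_h^{\pi^\star_\alpha}/d_h^{\pi_b}$. Like Uehara et al. (2023), we assume that the soft optimal policy is covered.

**Proposition 1 (The exponent three is attained).** Let $\alpha,\eta\in(0,1]$, and suppose $w^\star_\alpha\le C$. Let $\mathcal G$ be a finite class of pairs $(q,w)$ with values in $[0,H]\times[0,C]$. Suppose one pair is within $\eta$ of $(q^\star_\alpha,w^\star_\alpha)$ in the supremum norm. There is an algorithm whose regret, with probability at least $1-\delta$, is
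$$\lesssim\ \alpha H\log|\mathcal A|+\frac{H^{10}}{\alpha^2}\left(\frac{C\log(2|\mathcal G|/\delta)}n+\frac{H\eta}\alpha\right).$$

Take $\alpha$ of order $\epsilon/(H\log|\mathcal A|)$ and $\eta$ polynomially small. This is a realizability assumption in the sense of Definition 1, and its sample complexity is
$$\mathrm{poly}(H,\log|\mathcal A|)\,\frac{C\log(|\mathcal G|/\delta)}{\epsilon^3}.$$
The instances of Theorem 2 have $C=2$. Under this coverage condition, the best exponent over all realizability assumptions is therefore exactly three. We have not optimized the power of $H$, and the algorithm is not computationally efficient.

## 6 Lower Bound for Zero-Sum Markov Games

In a zero-sum game, a maximizing player chooses $a$ and a minimizing player simultaneously chooses $b$. Let $J(\pi,\nu)$ be the expected return, and let $(\pi^\star,\nu^\star)$ be an equilibrium. The usual coverage condition concerns unilateral deviations from the equilibrium (Cui and Du, 2022). We grant coverage of all policy pairs.

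**Theorem 3 (No polynomial guarantee in games).** Fix $H\ge2$, any realizability assumption, and any $n\le(4/3)^H/200$. There is a game with two actions per player and total reward in $[0,1]$, whose data are transitions of uniform play at a uniformly random step, such that:

1. $d_h^{\pi,\nu}\le Cd_h^{\mathrm{unif}}$ for all $h,\pi,\nu$, with $C=O(H^4)$.
2. For every algorithm, there is a presentation with $|\mathcal G|\le2$ on which
$$J(\pi^\star,\nu^\star)-\mathbb E[J(\hat\pi,\nu^\star)]>1/25.$$

The loss is measured against a fixed equilibrium opponent, so the same bound holds for exploitability.

**Construction.** Set $k=1+\lceil\log_{3/2}(8H)\rceil$ and $p_h=(3/4)^h$. Constants $\sigma_h,\tau_h\in[0,1/(4H)]$ are specified in Appendix D.

The game $I_D$ lives on the complete $D$-ary tree of depth $D$. A state consists of $h$, two bits $(L,e)$ at the root, and a triple $(t,\lambda,\xi)$ on each edge. Here $t\in\{0,\dots,k,\infty\}$ is the *age*, and $\lambda,\xi$ are bits. An edge is *active* if $t<\infty$.

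These variables give every vertex a *leader* $L_v$ and a *key* $e_v$. Along an edge from $u$ to its child $v$,
$$L_v=L_u\oplus\lambda,\qquad e_v=e_u\oplus(\xi\,\mathbf 1\{t<\infty\}).$$
The *move* at $v$ is $m_v=e_v\oplus a$ if $L_v=1$, and $m_v=e_v\oplus b$ if $L_v=0$.

Initially, $L$ is uniform and every $\lambda$ is $0$. Each age is independently $0$ with probability $p_1$, and $\infty$ otherwise. At every step, $e$ and all the $\xi$ are fresh uniform bits.

At step $h<H$, the root updates by $L'=m_{\mathrm{root}}\oplus\mathrm{Ber}(\sigma_h)$. The edges are then processed from the top down. For an edge $(u,v)$, put $d=L'_u\oplus m_v$ if it is active, and $d=\xi$ otherwise. Set
$$\lambda'=\begin{cases}d\oplus\mathrm{Ber}(\sigma_h)&t=0,\\ \max\{d,\mathrm{Ber}(\tau_h)\}&t=1,\\ d&1<t<k,\\ 0&t\in\{k,\infty\}.\end{cases}\tag{2}$$
Independently, with probability $p_{h+1}$, the new age is $0$. We call this a *birth*. Without a birth, the new age is $t+1$ if $\lambda'=1$, and $\infty$ if $\lambda'=0$. The only reward is the root's leader bit at step $H$.

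At the root, the leader keeps the lead by playing according to the key. Each child imitates the root. When their leaders differ, the two players can keep the difference alive by following different keys. The age limit stops this after $k$ steps, which gives coverage. If the age is hidden, the limit looks like ordinary noise, and one transition does not reveal which vertex is the root. By the time the reward is paid, the two leaders almost always agree.

## 7 Conclusions

For arbitrary realizable targets, the exponent under single-policy coverage cannot be below three, class-adaptive coverage does not suffice, and zero-sum games are exponentially hard. To recover the guarantees of completeness in this generality, an assumption must depend on the function class, carry unbounded information per state, or restrict the instances.

Our state spaces are finite, but the compactness argument gives no explicit bound on their size. Theorem 3 uses transition data, and we leave open whether it extends to trajectories.

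## A Proof in Section 3

Put $\zeta_0=\zeta/(4(n+1))$.

**First step: choose two sizes with similar targets.** Let $\Lambda_D(\cdot\mid\kappa)$ be the conditional law, given the core, of the tuple of $g_D$-values on a record of $I_D$. These kernels lie in a compact set that does not depend on $D$, so a subsequence converges. Hence there is a $D$ such that
$$\max_\kappa\mathrm{TV}\big(\Lambda_D(\cdot\mid\kappa),\Lambda_{D'}(\cdot\mid\kappa)\big)\le\zeta_0\tag{3}$$
for infinitely many $D'$. Take a positive integer $R\ge H\log K/(2\zeta_0^2)$. Choose $D'$ satisfying (3), large enough for Definition 2, and such that $(n+1)^2H^22^{-D'}\le\zeta/2$.

**Second step: find a copy that the target ignores.** Fix $\theta$. Let $\ell$ be the tuple of $g_{D'}$-values on a record $\omega$ of $I_{D'}$. By property (c), the conditional mutual informations satisfy
$$\sum_{i=1}^R I(\ell;Y_i\mid\kappa)\le I(\ell;Y_1,\dots,Y_R\mid\kappa)\le H\log K.$$
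Choose $i$ with $I(\ell;Y_i\mid\kappa)\le2\zeta_0^2$. By Pinsker's inequality and (3), the law of $(Y_i,\ell)$ changes by at most $2\zeta_0$ if we redraw $\ell$ from $\Lambda_D(\cdot\mid\kappa)$, independently of $Y_i$ given $\kappa$.

Define $\ell_\theta(s)=g_{D'}(s)$, and $\ell_{\theta'}(s)=g_D(\psi_{i,\theta'}(s))$ for $\theta'\ne\theta$. By (a) and (b), the law of $(o_i(\omega),(\ell_{\theta'}(\omega))_{\theta'\in\Theta})$ is within $2\zeta_0$ of
$$P_\theta(o)\prod_{\theta'\in\Theta}\Lambda_D\big(\ell_{\theta'}\mid\kappa_{\theta'}(o)\big).$$
This is the law produced by the first stage of the simulation. For $n+1$ records, the total error is at most $\zeta/2$.

**Third step: hide the rest of the state.** Let $\iota:\mathcal S_{D'}\to[\,|\mathcal S_{D'}|\,]$ be a uniformly random bijection, and set
$$\varphi_\theta(s)=\big(o_i(s),(\ell_{\theta'}(s))_{\theta'\in\Theta},\iota(s)\big).$$
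This map is injective and satisfies the first claim.

States within one record have different steps. The probability that two different records share a state is at most $(n+1)^2H^22^{-D'}\le\zeta/2$ in total. When no state repeats, the serial numbers form a uniform tuple of distinct numbers, independent of the records. Finally, rewards are generated from $\kappa_\theta(o_i(\omega))$ under both laws, which cannot increase the distance. This proves the second claim. ∎

In the lower bounds below, we average over a uniform $\theta$ and over $\varphi_\theta$. A bound on the average gives one presentation on which the bound holds.

## B Proof in Section 4

**First step: self-similarity.** The core is $(e_0,a,y_0)$, and $\Theta=\{0,1\}$. For $D'\ge R(1+D)$, take $R$ disjoint groups of indices, each consisting of one index $i$ and a block of $D$ others.

Under $\theta$, the observation for a group is $(h,x_0,x_1)$. Here $(x_\theta,x_{1-\theta})$ equals $(e_0,e_i)$ at step one and $(y_0,y_i)$ at step two. The map $\kappa_{\theta'}$ reads coordinate $\theta'$ and the action. The decoy map keeps the block and places $e_i$, or $y_i$, in position $0$.

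The variables $z_i$ and $y_0\oplus a\oplus e_0$ are independent $\mathrm{Ber}(1/4)$ variables, independent of $(e_0,e_i,a)$. Different indices are independent given $a$. This proves (a), (b) and (c), and shows that $P_0=P_1$.

**Second step: the coefficients.** For $\theta'\in\{0,1\}$, let $q_{\theta'}=1/4+(a\oplus x_{\theta'})/2$ at step one, and $q_{\theta'}=x_{\theta'}$ at step two. Take $\mathcal Q=\{q_0,q_1\}$. Under $\theta$, we have $q_\theta=q^\star$. The second action is irrelevant, so the Bellman operators of all policies agree on $\mathcal Q$.

At step one, $\mathcal Tq_{1-\theta}=a\oplus e_i\oplus z_i$. Therefore
$$\mathbb E_{P_b}[(q_{1-\theta}-q^\star)^2]=\tfrac18,\qquad\mathbb E_{P_b}[(q_{1-\theta}-\mathcal Tq_{1-\theta})^2]=\tfrac3{16}.$$
Both numerators in (1) are at most $1$, so both coefficients are at most $8$.

**Third step: the regret.** Apply Lemma 1, and use the first state of the extra record as the test state. In the simulation, the data and the test state have the same law under both hypotheses.

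With probability $1/2$ we have $x_0\ne x_1$, and then the two hypotheses have opposite optimal actions. The average error probability is thus at least $1/4$. Each error costs $1/2$, so the regret is at least $1/8-\zeta$. This exceeds $1/9$ for small $\zeta$. ∎

## C Proof in Section 5

### C.1 Proof of Theorem 2

Put $\Delta=1/m$.

**First step: coverage.** By backward induction, the optimal and soft optimal state values depend only on $h$. Thus $\pi^\star$ plays $e_0$, and $\pi^\star_\alpha$ plays $e_0$ flipped by an independent coin. Under either policy, the past actions are uniform and independent of the context, the keys $e_j$ for $j\ge1$, and the current $e_0$. The state distribution is therefore that of $\pi_b$, and the state-action ratio is at most $2$.

**Second step: self-similarity.** The core consists of $c$ and the sequences of keys $e_0$ and actions. Let
$$\Theta=([m]\times\{0,1\})^B,\qquad\theta=(j_b,t_b)_{b\le B}.$$
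A context $(b,j)$ is *special* for $\theta$ if $j=j_b$, and *ordinary* otherwise.

For $D'\ge R(1+ND)$, take $R$ disjoint groups of indices. Each consists of one index $i$ and, for every hypothesis, a block of $D$ other indices. Under $\theta$, the observation for a group is $(h,c,x,y)$, with $(x,y)$ as follows.

| Context | $h<H$ | $h=H$ |
|---|---|---|
| ordinary | $(e_0,e_i)$ | $(e_0,z_i)$ |
| special | $(e_i,e_0)$ | $(e_0\oplus t_bz_i,\ z_i)$ |

A hypothesis $\theta'$ reads a key from each observation. In its ordinary contexts, it reads $x$. In its special contexts, it reads $y$ for $h<H$ and $x\oplus t'_by$ for $h=H$. This defines $\kappa_{\theta'}$. The true hypothesis always reads $e_0$, which gives (a).

The decoy map for $\theta'$ keeps $h$, $c$ and the block of $\theta'$, and uses the key read by $\theta'$ in position $0$. Given the actions, the processes $(e_j,z_j)$ are i.i.d. and independent of $c$ and the $e_0$. Every core has positive probability. This gives (b) and (c).

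**Third step: reduction to observations.** The return of a policy $\hat\pi$ is the expectation, over a fresh uniform trajectory, of
$$\prod_{h=1}^H2\hat\pi(a_h\mid\text{past states and actions},s_h)\cdot\sum_{h=1}^Hr_h.$$
This variable lies in $[0,H2^H]$. By Lemma 1, passing to the simulation changes the expected return by at most $H2^H\zeta$.

The simulation of the test episode can be run online. For each $\theta'$, one draws $D$ private keys at each step and updates $D$ private flags using the actions taken. Hence it suffices to prove a regret bound of $1/(4m)$ for randomized learners and policies that see only observations.

For such a learner, $x_h$ and $y_h$ are fresh uniform bits for $h<H$, and $x_H$ is uniform. In an ordinary context, $y_H$ indicates that $a_h=y_h$ for all $h<H$. In a special context, it indicates that $a_h=x_h$ for all $h<H$.

**Fourth step: the data do not locate the special context.** Fix $b$ and the parameters of all other blocks. Let $Q_{j,t}$ be the law of the observed data, including rewards, when $(j_b,t_b)=(j,t)$. Let $Q_0$ be the law when all contexts $(b,\cdot)$ are ordinary.

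We pass from $Q_0$ to $Q_{j,t}$ in two stages. First change only the rewards before step $H$ in context $(b,j)$. Since $\Delta\le1/4$, the KL divergence between $\mathrm{Ber}(1/2)$ and $\mathrm{Ber}(1/2-\Delta)$ is at most $6\Delta^2$ in either direction. The total divergence is thus at most $6nH/(Bm^3)$.

Next change the last step in that context. This has no effect unless the first $H-1$ actions agree with all the $x_h$ or with all the $y_h$. For one trajectory, this event and the context together have probability at most $4/(Bm2^H)\le4/(Bm^3)$. By Pinsker's inequality,
$$\mathrm{TV}(Q_{j,t},Q_0)\le\sqrt{\frac{3nH}{Bm^3}}+\frac{4n}{Bm^3}\le\frac18.\tag{4}$$

**Fifth step: the regret.** Fix a context $(b,j)$. Given the data, let $p$ be the probability that the learned policy plays $a_h=x_h$ for all $h<H$ in this context. It is the same function of the data under every hypothesis. The regret is the sum of the expected losses at the individual steps.

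If the context is ordinary, the regret there is at least $\Delta(1-p)$.

If the context is special, then $y_H=1$ on the event defining $p$, and the correct last action is $x_H\oplus t$. The law of the observations in the test episode does not depend on $t$. Let $p_t$ be the probability of this event together with $a_H\ne x_H\oplus t$. Then $p_0+p_1=p$, and the regret under $(j,t)$ is at least $p_t$.

Let $\bar p=\mathbb E_{Q_0}[p]$. We average over $(j_b,t_b)$ and apply (4). The regret in this context is at least
$$\frac1m\Big(\frac{\bar p}2-\frac18\Big)+\Big(1-\frac1m\Big)\frac1m\Big(1-\bar p-\frac18\Big)\ge\frac1{4m}.$$
This holds for every context. Taking $\zeta<1/(20mH2^H)$ leaves a regret greater than $1/(5m)$. ∎

### C.2 Proof of Proposition 1

We may round rewards randomly to $\{0,1\}$, so that trajectories form a finite set. Write $\mathsf D(p,p')=\sum(\sqrt p-\sqrt{p'})^2$, and set
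$$\rho=\frac{2\log(2|\mathcal G|/\delta)}n,\qquad\eta'=\frac{4\eta}\alpha,\qquad\chi=C\rho+H\eta'.$$

We use two facts. The first is the testing theorem of Birgé (1984) and Le Cam (1986). If two compact convex sets of laws on a finite set are at $\mathsf D$-distance at least $\rho$, then some test on $n$ i.i.d. samples has both worst-case error probabilities at most $e^{-n\rho/2}$.

The second is that, for laws $p,p'$ and kernels $\Gamma,\Gamma'$,
$$\mathsf D(p\otimes\Gamma,p'\otimes\Gamma')\le\Big(1+\frac1{2H}\Big)\mathsf D(p,p')+(1+H)\sum(p\wedge p')\,\mathsf D(\Gamma,\Gamma').\tag{5}$$
Indeed, the left side equals $\mathsf D(p,p')+\sum\sqrt{pp'}\,\mathsf D(\Gamma,\Gamma')$. Now use $\mathsf D\le2$ and $\sqrt{pp'}\le(1+H)(p\wedge p')+(\sqrt p-\sqrt{p'})^2/(4H)$.

**First step: a convex set for each candidate.** For any trajectory law $P$, not necessarily Markov, let $P_h$ be the law of $(s_h,a_h)$. For $g=(q,w)$, let $\mathcal P_g$ contain the laws such that, for all $h$ and all $(s,a)$,
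$$\big|\mathbb E_P[(r_h+v_q(s_{h+1})-q(s,a))\mathbf 1\{(s_h,a_h)=(s,a)\}]\big|\le2\eta P_h(s,a),\tag{6}$$
and, for all $h$,
$$\sum_{s,a}\big|w(s,a)P_h(s,a)-\pi_q(a\mid s)\,\mathbb E_P[w(s_{h-1},a_{h-1})\mathbf 1\{s_h=s\}]\big|\le\eta'.\tag{7}$$
For $h=1$, the weight inside the expectation is $1$. The set $\mathcal P_g$ is compact and convex.

Let $g^\star$ be the accurate pair. The true law belongs to $\mathcal P_{g^\star}$, because the exact pair makes both left sides zero, and
$$|v_q-v_{q'}|\le\|q-q'\|_\infty,\qquad\|\pi_q-\pi_{q'}\|_1\le2\|q-q'\|_\infty/\alpha.$$

**Second step: close laws give close policies.** For $g=(q,w)$ and $g'=(q',w')$, write $\pi=\pi_q$ and $\pi'=\pi_{q'}$. Define the linear functional
$$\mathcal L_{g,g'}(P)=\sum_h\mathbb E_P\big[w(s_h,a_h)\,\mathsf D(\pi(\cdot\mid s_h),\pi'(\cdot\mid s_h))\big].$$
We claim that $P\in\mathcal P_g$, $P'\in\mathcal P_{g'}$ and $\mathsf D(P,P')\le\rho$ imply
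$$\mathcal L_{g,g'}(P)\le c_1H^7\chi/\alpha^2\tag{8}$$
for a universal constant $c_1$.

Let $\Gamma$ be the conditional law of $(r_h,s_{h+1})$ given $(s_h,a_h)$ under $P$, chosen arbitrarily on null pairs. Let $d_h$ be the occupancy of $\pi$ in the MDP with kernel $\Gamma$ and the initial law of $P$. Define $\Gamma'$ and $d'_h$ in the same way from $P'$ and $\pi'$. By (7) and induction, $\|d_h-wP_h\|_1\le H\eta'$, and likewise for $d'_h$.

Set $\beta(s,a)=\mathsf D(\Gamma,\Gamma')(s,a)$ if both $P_h(s,a)$ and $P'_h(s,a)$ are positive, and $\beta(s,a)=2$ otherwise. The triangle inequality for $\sqrt{\mathsf D}$, applied to each pair, gives $\mathbb E_{P_h}\beta\le4\rho$ and $\mathbb E_{P'_h}\beta\le4\rho$. Hence $\mathbb E_{d_h}\beta+\mathbb E_{d'_h}\beta\lesssim\chi$.

By (6), and by boundedness on null pairs,
$$q-q'\le\mathbb E_\Gamma[v_q-v_{q'}]+4\eta+2H\sqrt\beta.$$
Convexity gives $v_q-v_{q'}\le\sum_a\pi(q-q')$. We unroll these two inequalities along $\pi$ and apply Cauchy–Schwarz. Doing the same with the roles exchanged, we obtain
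$$\mathbb E_{d_h}[(q-q')_+^2]+\mathbb E_{d'_h}[(q'-q)_+^2]\lesssim H^4\chi.\tag{9}$$

At any state,
$$\begin{aligned}4\mathsf D(\pi,\pi')&\le\sum_a(\pi-\pi')\log\frac\pi{\pi'}=\frac1\alpha\sum_a(\pi-\pi')(q-q')\\&\le\frac2\alpha\sqrt{\mathsf D(\pi,\pi')}\Big(\sqrt{\mathbb E_\pi(q-q')_+^2}+\sqrt{\mathbb E_{\pi'}(q'-q)_+^2}\Big).\end{aligned}$$
The last step uses $(\pi-\pi')_+\le2\sqrt\pi\,|\sqrt\pi-\sqrt{\pi'}|$ and its symmetric version. Together with (9), this gives
$$\sum_s(d_h(s)\wedge d'_h(s))\,\mathsf D(\pi,\pi')(s)\lesssim H^4\chi/\alpha^2.$$

Apply (5) at most $2H$ times, alternating between policies and transitions. This yields $\mathsf D(d_h,d'_h)\lesssim H^6\chi/\alpha^2$. Since $d\le2(d\wedge d')+2(\sqrt d-\sqrt{d'})^2$, we get $\mathbb E_{d_h}\mathsf D(\pi,\pi')\lesssim H^6\chi/\alpha^2$. Summing over $h$ and replacing $d_h$ by $wP_h$ proves (8).

**Third step: the algorithm.** Put $u=2c_1H^7\chi/\alpha^2$. For each ordered pair $(g,g')$, test
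$$\{P\in\mathcal P_g:\mathcal L_{g,g'}(P)\ge u\}\quad\text{against}\quad\mathcal P_{g'}.$$
By (8), these convex sets are at distance at least $\rho$. If one is empty, the test selects the other. Say that $g$ *refutes* $g'$ if the first set is selected. The algorithm outputs $\hat\pi=\pi_{\hat q}$ for any unrefuted $\hat g=(\hat q,\hat w)$.

Let $P$ be the true law. By a union bound over $2|\mathcal G|$ tests, the following holds with probability at least $1-\delta$. No candidate refutes $g^\star$, and $g^\star$ refutes every $g'$ with $\mathcal L_{g^\star,g'}(P)\ge u$. On this event, $\hat g$ exists and $\mathcal L_{g^\star,\hat g}(P)<u$.

**Fourth step: the regret.** Write $g^\star=(q,w)$ and $\pi=\pi_q$. In the true MDP,
$$\|d_h^\pi-d_h^{\pi^\star_\alpha}\|_1\le2H\eta/\alpha,\qquad\|d_h^\pi-wP_h\|_1\le H\eta'.$$
Thus $\sum_h\mathbb E_{d_h^\pi}\mathsf D(\pi,\hat\pi)\lesssim u$. Inequality (5), now with equal transition kernels, gives $\mathsf D(d_h^\pi,d_h^{\hat\pi})\lesssim Hu$.

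The regret of $\hat\pi$ is $\sum_h\mathbb E_{d_h^{\hat\pi}}[\max_{a'}q^\star(s,a')-q^\star(s,a)]$, and the integrand lies in $[0,H]$. Using $d'\le2d+2(\sqrt d-\sqrt{d'})^2$, we obtain
$$J(\pi^\star)-J(\hat\pi)\le2\{J(\pi^\star)-J(\pi)\}+O(H^3u).$$
Finally, $\pi^\star_\alpha$ maximizes the return minus a penalty that lies in $[0,\alpha H\log|\mathcal A|]$. Hence $J(\pi^\star)-J(\pi)\le\alpha H\log|\mathcal A|+2H^2\eta/\alpha$, and the proposition follows. ∎

## D Proof in Section 6

**First step: the constants.** For $0\le j\le k$, define $A_h(j)$ recursively. Set $A_h(0)=p_h$, set $A_1(j)=0$ for $j\ge1$, and let
$$\tau_h=\frac{A_h(k)}{A_h(1)},\qquad\sigma_h=\frac{A_h(k)}{\sum_{j=1}^kA_h(j)},$$
$$A_{h+1}(j+1)=(1-p_{h+1})A_h(j)\,\frac{1+\tau_h\mathbf 1\{j=1\}}2\qquad(0\le j<k),$$
with $0/0=0$.

We have $A_h(j)=0$ for $j\ge h$, and $A_h(1)=(1-p_h)p_{h-1}/2$ for $h\ge2$. If all earlier $\tau$ are at most $1$, then
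$$A_h(j)\le2^{1-j}(1-p_h)p_{h-j}\qquad(1\le j\le\min\{k,h-1\}).$$
By induction,
$$\sigma_h\le\tau_h\le2(2/3)^{k-1}\le\frac1{4H},\qquad\sum_{j=0}^kA_h(j)\le5p_h.\tag{10}$$

**Second step: uniform play gives a product law.** Suppose the actions at step $h$ are uniform. Condition on the past, the current ages and leaders, the actions, and all Bernoulli variables used in this step. The root key and the bits $\xi$ are still independent and uniform.

The new root leader equals the root key plus a known bit. For each edge, $d$ equals its own $\xi$ plus a function of the root key and the bits $\xi$ strictly above it. The map from the root key and the bits $\xi$ to $L'$ and the bits $d$ is therefore a bijection. Hence:

> $(*)$ The new root leader and all the bits $d$ are independent and uniform, independently of everything we conditioned on.

Under uniform play, the edge pairs $(t,\lambda)$ are thus i.i.d. at each step. They are independent of the root pair and the bits $\xi$, which are uniform. By (2), the age equals $j$ with probability $A_h(j)$. Note also that $\lambda=1$ when $1\le t\le k$, and $\lambda=0$ when $t=\infty$.

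**Third step: coverage.** Fix any pair of policies and a step $h$. Replace the actions at steps $\max\{1,h-k\},\dots,h$ by uniform actions. The probability of any history up to step $h$ under the original pair is at most $4^{k+1}$ times its new probability. It remains to show that the new state law at step $h$ is that of uniform play. This is clear if $h\le k+1$.

Otherwise, observe that a finite age equals the time since the last birth, and that a birth makes the next update independent of the edge's earlier history, given $d$. Moreover, $\lambda'=1$ requires $t\le k-1$. Consequently, $(t_h,\lambda_h)$ is a function of the births at steps $h-k,\dots,h$, and of the bits $d$ and the Bernoulli variables in (2) at steps $h-k,\dots,h-1$.

By $(*)$, the joint law of these variables and the root leader at step $h$ does not depend on earlier play. The keys at step $h$ are fresh. This proves the first claim of the theorem, with $C=4^{k+1}=O(H^4)$.

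**Fourth step: the root and a child are exchangeable.** Let $x$ be the root and $y$ one of its children. For a data transition at step $h<H$, we claim that the law of
$$(L_x,e_x),\ (L_y,e_y),\ a,\ b,\ (L'_x,e'_x),\ (L'_y,e'_y)$$
is invariant under exchanging $x$ and $y$.

Condition on the *type* of the edge, which is one of
$$\{t=\infty\},\quad\{t=0,\lambda=0\},\quad\{t=0,\lambda=1\},\quad\{1\le t\le k\}.$$
The two leaders are uniform subject to their sum being $\lambda$. The two keys are independent uniform bits if the edge is active, and a common uniform bit otherwise. So the current pairs are exchangeable. Given the type, the exact age is independent of these pairs and of the actions.

Now condition also on the current pairs and the actions. Define $N_v=L'_v\oplus m_v$, so that $N_x\sim\mathrm{Ber}(\sigma_h)$. If the edge is inactive, then $N_y=N_x$.

If the edge is active, then $N_y=\lambda'\oplus d$. Condition further on $N_x$, which determines $d$. There are three cases.

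- If $t=0$, then $N_y\sim\mathrm{Ber}(\sigma_h)$ by (2).
- If $1\le t\le k$ and $d=1$, then $N_y=1$ exactly when $t=k$. This has probability $\sigma_h$.
- If $1\le t\le k$ and $d=0$, then $N_y=1$ exactly when $t=1$ and the $\mathrm{Ber}(\tau_h)$ variable equals $1$. This has probability $\tau_hA_h(1)/\sum_{j=1}^kA_h(j)=\sigma_h$.

Thus $N_x$ and $N_y$ are i.i.d. on an active edge. The edge is active at the next step exactly when $L'_x\ne L'_y$ or a birth occurs. The new keys are independent if it is active, and equal otherwise. Every part of this description is symmetric, which proves the claim. At step $H$, a record contains only the current state and actions, and the same symmetry holds.

**Fifth step: self-similarity.** The core consists of the step, the actions, and the root pair at each state of the record. Let $\Theta=\{0,1\}$. For $D'>\max\{D,R\}$, choose $R$ children of the root. Below each chosen child $y$, fix a complete $D$-ary subtree of depth $D$.

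Under $\theta$, the observation for $y$ consists of $h$ and two pairs. The root's pair is in position $\theta$, and the pair of $y$ is in position $1-\theta$. The map $\kappa_{\theta'}$ reads position $\theta'$. The decoy map keeps $h$, the pair $(L_y,e_y)$, and the edges of the chosen subtree.

Property (a) is immediate. The fourth step gives $P_0=P_1$, so the core read at $y$ has the law of a true core. By the second step, the current edges below $y$ are independent of the observed record. They are updated from $(L_y,e_y,a,b,L'_y)$ exactly as the edges of $I_D$ are updated from its root. This proves (b). Given the core, different children use independent edges and independent randomness, which proves (c).

**Sixth step: the loss.** By backward induction, the value of a state with root leader $L$ is
$$\frac12+\Big(L-\frac12\Big)\prod_{j=h}^{H-1}(1-2\sigma_j).$$
An equilibrium is given by $a=e\oplus1$ and $b=e$. If the maximizing player leads at step one and takes the wrong action, its loss against $\nu^\star$ is at least $\prod_{j<H}(1-2\sigma_j)\ge1/2$, by (10).

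Apply Lemma 1. The probability of a wrong first action is read from the extra record on the event that its step is $1$. This event has probability $1/H$, so passing to the simulation changes that probability by at most $H\zeta$.

In the simulation, the records have the same law under both hypotheses. Their rewards differ only at step $H$, and only when the two leaders differ. By (10), the two laws of the data are within
$$5n(3/4)^H\le1/40$$
in total variation.

At step one, both leaders equal $1$ and the keys differ with probability $\frac12\cdot\frac34\cdot\frac12=\frac3{16}$. On this event, the two hypotheses require opposite actions. The two error probabilities therefore sum to at least $\frac3{16}\cdot\frac{39}{40}$. The average loss is at least
$$\frac12\cdot\frac12\cdot\frac3{16}\cdot\frac{39}{40}-H\zeta,$$
which exceeds $1/25$ for small $\zeta$. ∎
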